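# LOCALLY MINIMAX CONFIDENCE SETS OF ARBITRARY SHAPE FOR A MULTIVARIATE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Beran and Millar (1986) judged a confidence set for a distribution on $R^q$ by the expected half-space distance from the truth to the farthest member of the set. We find the local minimax value of this risk, scaled by $n^{1/2}$, among all nonempty confidence sets that hold their level throughout the neighborhood considered. The sets may have any shape and may be randomized. The error is $o(q^{1/2})$, uniformly over all distributions, provided $q=o(n)$ and the neighborhoods shrink more slowly than $(q/n)^{1/2}$. The value is attained by an affine equivariant randomized set whose level is at least $1-\alpha$ for every distribution and every $n>q$. In fixed dimension, the bootstrap ball of Beran and Millar falls short of this value at every nonatomic distribution and every level.

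*Key words and phrases.* Confidence set, half-space distance, local asymptotic minimax, growing dimension, Dirichlet prior.

## 1. Introduction

The confidence set of Beran and Millar (1986), cited below as BM, is a ball about the empirical distribution with a bootstrapped radius. Their main result, for fixed dimension, gives it the correct limiting level and calls it locally asymptotically minimax (LAM) among balls. This paper solves the minimax problem with no restriction on shape and with the dimension allowed to grow. The solution is valid in finite samples. At every nonatomic distribution its limiting risk is strictly smaller than that of the ball.

**1.1. Half-spaces and risk.** Let $\mathscr P$ be the set of Borel probabilities on $R^q$. Let $\mathscr H$ consist of the open and closed half-spaces, $\varnothing$ and $R^q$. Write $\|\cdot\|$ for the supremum norm on $\mathscr H$, and put
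$$d(P,Q)=\|P-Q\|,\qquad |P-Q|_\delta=\sup_{A,B\in\mathscr H}|(P-Q)(A\cap B)|.$$
As in BM, neighborhoods have the form $\mathscr F(P,a)=\{Q\in\mathscr P:|Q-P|_\delta\le a\}$.

A *confidence set* $C$ is a nonempty subset of $\mathscr P$ determined by i.i.d. observations $x_1,\dots,x_n$ and an independent randomization. Its risk is
$$\rho_n(C,P)=n^{1/2}E_P\sup_{Q\in C}d(Q,P).\tag{1.1}$$
In lower bounds, the loss and the coverage indicator are assumed jointly measurable. Upper bounds hold for outer expectations.

Let $W_P$ be the centered Gaussian process on $\mathscr H$ with covariance $P(A\cap B)-P(A)P(B)$ and with paths uniformly continuous for $P(A\triangle B)$. Note that $W_P(A^c)=-W_P(A)$. Suppose $P$ is not a point mass, and let $r$ be the $(1-\alpha)$-quantile of $\|W_P\|$. Theorem 2 of BM shows that, locally uniformly, the bootstrap ball has limiting level $1-\alpha$ and limiting risk
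$$E\|W_P\|+r.\tag{1.2}$$

**1.2. Bands of variable width.** A *profile* is a bounded function $h:\mathscr H\to[0,\infty)$ with $h(A^c)=h(A)$. In the Gaussian limit, a band of half-width $n^{-1/2}h$ is assigned the coverage and risk
$$\Gamma_P(h)=\Pr(|W_P|\le h\text{ on }\mathscr H),\qquad R_P(h)=E\sup_{\mathscr H}(|W_P|+h).$$
For $0\le\beta<1$ define
$$\begin{aligned}v(P,\beta)&=\inf\{R_P(h):\Gamma_P(h)\ge\beta\},\\ V(P,\beta)&=\inf\{ER_P(H):E\Gamma_P(H)\ge\beta\},\end{aligned}\tag{1.3}$$
where $H$ ranges over random profiles with finitely many values. Thus $V\le v$.

Theorems 1 and 2 identify $V(P,1-\alpha)$ as the local minimax risk among sets that hold their level on the neighborhood. Both are finite-sample inequalities, and neither places any assumption on $P$. They match asymptotically in the range $q=o(n)$. Outside that range no confidence set can shrink to the truth uniformly in $P$, because $d$ is the total variation distance for distributions on $q+1$ affinely independent points. Theorem 3 shows that even $v(P,1-\alpha)$ is strictly below (1.2) whenever $P$ is nonatomic. This covers the Kolmogorov–Smirnov band for a continuous cdf.

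The lower bound for balls in Theorem 1 of BM is not used. As printed, it needs a further restriction on the radius; Section 3.1 gives a counterexample.

**1.3. Earlier work.** Much progress since BM concerns the calibration of a band whose shape is prescribed. Chernozhukov, Chetverikov and Kato (2013, 2016) obtained Gaussian and bootstrap approximations for maxima and for suprema over classes of growing complexity. Chernozhukov, Chetverikov, Kato and Koike (2026) found the sharp error $n^{-1/2}\log^{3/2}p$ over rectangles in $R^p$, for bounded standardized summands with arbitrary covariance. Lopes and Masini (2026) obtained related bounds, including bounds for the multiplier bootstrap. For nets of half-spaces, such bounds on coverage are informative up to about $q=n^{1/3}$. They do not address which set has least risk.

Shapes of bands have been studied under other criteria. Frey (2008) optimized the width of distribution-free bands on the line. Freyberger and Rai (2018) and Montiel Olea and Plagborg-Møller (2019) optimized within classes of bands built on asymptotically normal estimates. Dümbgen and Wellner (2023) refined bands for a cdf in the tails. Evans, Hansen and Stark (2005) used Bayes–minimax duality for sets of least expected measure. I know of no earlier evaluation of the minimax value of (1.1) over all confidence sets, even for $q=1$.

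Several tools below are borrowed. Exact level comes from Neyman's inversion of tests. Dirichlet priors (Ferguson, 1973) were used for minimax estimation of a cdf by Phadia (1973), and our posterior is the Bayesian bootstrap of Rubin (1981). Proposition 2 follows the smooth maximum and interpolation method of Chernozhukov, Chetverikov and Kato (2013, 2016). We reach $q=o(n)$ because widening a band by $\varepsilon$ adds only $\varepsilon$ to its risk, so that no anticoncentration bound is needed.

## 2. Minimax properties of confidence sets

Throughout, $0<\alpha<1$, $1\le q<n$, and
$$\beta=1-\alpha,\qquad \tau=(q/n)^{1/12}.$$
The letter $K$ denotes absolute constants, and $K_\alpha$ denotes constants depending only on $\alpha$. Their values may change from line to line. The propositions cited are proved in Section 4.

**2.1. A lower bound for all confidence sets.**

**THEOREM 1.** *Let $P\in\mathscr P$, $a>0$ and $\gamma\ge0$. Suppose the confidence set $C$ satisfies $\Pr_Q(Q\in C)\ge1-\alpha-\gamma$ for every $Q\in\mathscr F(P,a)$. Then*
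$$\sup_{Q\in\mathscr F(P,a)}\rho_n(C,Q)\ge V(P,1-\alpha)-K_\alpha q^{1/2}\Big\{\tau+\Big(\frac q{na^2}\Big)^{1/3}+\gamma\Big\}.\tag{2.1}$$

For fixed $q$, the customary neighborhoods $a=cn^{-1/2}$ are covered by letting $n$, and then $c$, tend to infinity.

**PROOF.** Write $\mathscr F=\mathscr F(P,a)$, $V=V(P,\beta)$ and $\sigma=\tau+(q/(na^2))^{1/3}$. Since $V\le K_\alpha q^{1/2}$ by Proposition 3(a), we may assume $\sigma\le1$. Put $m=\lceil n\sigma\rceil$ and $N=n+m$. Then
$$m/n\le2\sigma,\qquad q/m\le\tau^{11},\qquad q/(ma^2)\le\sigma^2.$$

First we record a fact about Dirichlet measures. Let $\bar P$ be the empirical measure of points $z_1,\dots,z_l$. Let $Q=\sum\xi_i\delta_{z_i}/\sum\xi_i$, where the $\xi_i$ are independent standard exponentials, and put $Z=l^{1/2}(Q-\bar P)$. The average $\bar\xi$ is independent of $Z$, with mean 1 and variance $1/l$. The product $S=\bar\xi Z$ is a $\bar P$-process of type (ii) in the sense of Section 4.1. Proposition 1 therefore gives
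$$E|Z|_\delta^2\le Kq,\qquad E\|Z-S\|\le K(q/l)^{1/2}.\tag{2.2}$$

By Proposition 1 there are points $y_1,\dots,y_m$ whose empirical measure is within $K(q/m)^{1/2}$ of $P$ in $|\cdot|_\delta$. Give the unknown distribution $Q$ the Dirichlet prior just described, on these points. By (2.2),
$$E|Q-P|_\delta^2\le Kq/m,\qquad \pi:=\Pr(Q\notin\mathscr F)\le K\sigma^2.$$

Let a prime denote conditioning on the data and the randomization. The posterior is the Dirichlet measure on the $N$ points $y_1,\dots,y_m,x_1,\dots,x_n$. From now on $\bar P$, $Z$ and $S$ refer to these points. Put
$$\eta=\max\{|\bar P-P|_\delta,(q/N)^{1/2}\},\qquad\varepsilon=q^{1/2}\eta^{1/5}.$$
Since $\bar P=E'Q$, Jensen's inequality gives $E\eta\le K(q/m)^{1/2}$, and hence $E\varepsilon\le Kq^{1/2}\tau$.

Conditionally, $C$ is a fixed nonempty set. Define
$$g(A)=N^{1/2}\sup_{Q_1\in C}(Q_1-\bar P)(A).$$
Then $g$ is bounded and $g(A)+g(A^c)\ge0$. The event $Q\in C$ implies $Z\le g$. Because $\mathscr H$ is closed under complements,
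$$\ell:=N^{1/2}\sup_{Q_1\in C}d(Q_1,Q)=\sup_{\mathscr H}(g-Z).$$
Take $W_P$ independent of everything else. Proposition 2, (2.2) and Markov's inequality give
$$\begin{aligned}p:=\Pr{}'(Q\in C)&\le\Pr{}'(W_P\le g+2\varepsilon)+K\eta^{1/4},\\ E'\ell&\ge E'\sup(g+2\varepsilon-W_P)-K\varepsilon.\end{aligned}$$
Apply Proposition 3(b) to $g+2\varepsilon$. With $\lambda\in[0,K_\alpha q^{1/2}]$ as defined there,
$$E'\ell\ge b:=V+\lambda(p-\beta)-K_\alpha\varepsilon.\tag{2.3}$$

It remains to discard the prior mass outside $\mathscr F$. Let $\pi'=\Pr'(Q\notin\mathscr F)$. Since $|\ell-\sup g|\le\|Z\|$, the conditional variance of $\ell$ is at most $Kq$. Also $b\le K_\alpha q^{1/2}$. By the Cauchy–Schwarz inequality,
$$E'[\ell\,1(Q\in\mathscr F)]\ge(1-\pi')E'\ell-K(q\pi')^{1/2}\ge b-K_\alpha(q\pi')^{1/2}.$$
Take expectations. The coverage assumption gives $Ep\ge\beta-\gamma-\pi$, so
$$(N/n)^{1/2}\sup_{Q\in\mathscr F}\rho_n(C,Q)\ge V-K_\alpha q^{1/2}(\gamma+\tau+\pi^{1/2}).$$
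As $(N/n)^{1/2}\le1+\sigma$, this proves (2.1). □

**2.2. A confidence set that attains the bound.** Now put $m=\lceil n\tau/2\rceil$ and $k=n-m$, so that $k\ge n/3$ and $m/n\le2\tau$. Let $\tilde P$ be the empirical measure of the *pilot* observations $x_1,\dots,x_m$. Let $\hat P$ be that of the other $k$ observations.

The pilot selects the shape. With $\beta_1=\beta+\alpha\tau/2$, choose a finitely supported law for a random profile $H$ such that, the pilot being fixed,
$$E\Gamma_{\tilde P}(H)\ge\beta_1,\qquad ER_{\tilde P}(H)\le V(\tilde P,\beta_1)+\tau.\tag{2.4}$$

This is a finite-dimensional problem. The variable $W_{\tilde P}(A)$ depends on $A$ only through the trace $\{i\le m:x_i\in A\}$. Replacing a profile by its infimum over half-spaces with a common trace preserves $\Gamma_{\tilde P}$ and does not increase $R_{\tilde P}$. We therefore take $H$ to be a function of the trace. We fix one solution of (2.4) for each of the finitely many possible families of traces.

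Draw $H$ from this law, independently of $\hat P$. For $Q\in\mathscr P$ set
$$T(Q)=\begin{cases}\sup_{\mathscr H}\{k^{1/2}|\hat P-Q|-H\}&\text{if }|\hat P-Q|_\delta\le\tau^5,\\ \infty&\text{otherwise.}\end{cases}$$
Let $T^*(Q)$ be the same statistic computed with the same pilot, a fresh draw of $H$, and a fresh sample of size $k$ from $Q$. Write $\Pr^*$ for probability over these fresh variables. With $\zeta$ an independent uniform variable on $(0,1)$, define
$$\begin{aligned}p(Q)&=\Pr{}^*\{T^*(Q)>T(Q)\}+\zeta\Pr{}^*\{T^*(Q)=T(Q)\},\\ C_n^\circ&=\{\hat P\}\cup\{Q\in\mathscr P:p(Q)>\alpha\}.\end{aligned}\tag{2.5}$$
Invertible affine maps preserve $\mathscr H$ and the family of traces, so $C_n^\circ$ is affine equivariant.

**THEOREM 2.** *For every $n>q$ and every $P\in\mathscr P$,*
$$1-\alpha\le\Pr{}_P(P\in C_n^\circ)\le1-\alpha+\Pr{}_P(\hat P=P).\tag{2.6}$$
*Moreover, for every $a\ge0$,*
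$$\sup_{Q\in\mathscr F(P,a)}\rho_n(C_n^\circ,Q)\le V(P,1-\alpha)+K_\alpha q^{1/2}(\tau+a^{1/5}).\tag{2.7}$$

In particular, the coverage probability is exactly $1-\alpha$ whenever $P$ has infinite support. The exponents in (2.1) and (2.7) are not claimed to be optimal.

**PROOF.** Under $P$, and given the pilot, $T(P)$ and $T^*(P)$ have the same law. Hence $p(P)$ is uniform, and (2.6) follows.

By Proposition 3(c), it suffices to prove (2.7) for $a=0$ and all $P$. The loss never exceeds $n^{1/2}=q^{1/2}\tau^{-6}$, so we may assume that $\tau$ is below a constant depending only on $\alpha$. We shall use twice the following consequence of (2.5), valid for $t\ge0$:
$$Q\in C_n^\circ\ \text{ and }\ \Pr{}^*\{T^*(Q)>t\}\le\alpha\quad\text{imply}\quad T(Q)\le t.\tag{2.8}$$
It includes the case $Q=\hat P$, since $T(\hat P)\le0$.

Proposition 1 gives, for every $Q$,
$$\Pr{}^*\{T^*(Q)=\infty\}\le K(q/k)\tau^{-10}\le K\tau^2.$$
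Since $H\ge0$, it also gives $\Pr^*\{T^*(Q)>K_\alpha q^{1/2}\}\le\alpha$. By (2.8), every $Q\in C_n^\circ$ satisfies
$$T(Q)\le K_\alpha q^{1/2},\qquad|\hat P-Q|_\delta\le\tau^5.\tag{2.9}$$

Let $G$ be the event that both $\tilde P$ and $\hat P$ lie in $\mathscr F(P,\tau^5)$. Since $q/m\le2\tau^{11}$, Proposition 1 gives $\Pr(G^c)\le K\tau$. On $G$, every $Q\in C_n^\circ$ has $|Q-\tilde P|_\delta\le3\tau^5$. Compare the empirical process of a sample from $Q$ with $W_{\tilde P}$, using Proposition 2 for each value of $H$. By (2.4), for small $\tau$,
$$\Pr{}^*\{T^*(Q)\le2q^{1/2}\tau\}\ge\beta+\alpha\tau/2-K\tau^{5/4}-K\tau^2\ge\beta.$$
Thus (2.8) shows that, on $G$, $T(Q)\le2q^{1/2}\tau$ for all $Q\in C_n^\circ$.

Let $X=\sup_{\mathscr H}\{k^{1/2}|\hat P-P|+H\}$. The triangle inequality gives $k^{1/2}d(Q,P)\le X+T(Q)$. Using (2.9) on $G^c$, we obtain
$$(k/n)^{1/2}\rho_n(C_n^\circ,P)\le EX+K_\alpha q^{1/2}\tau.$$
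Condition on the pilot and put $\eta=\max\{|\tilde P-P|_\delta,(q/k)^{1/2}\}$. By Proposition 2 and (2.4), the conditional mean of $X$ is at most $V(\tilde P,\beta_1)+\tau+Kq^{1/2}\eta^{1/5}$. Since $\beta_1=(1-\tau)\beta+\tau(1-\alpha/2)$, parts (a) and (c) of Proposition 3 give
$$V(\tilde P,\beta_1)\le V(P,\beta)+K_\alpha q^{1/2}(\tau+\eta^{1/5}).$$
Finally $E\eta^{1/5}\le K\tau$, so
$$EX\le V(P,\beta)+K_\alpha q^{1/2}\tau.\tag{2.10}$$
Because $(n/k)^{1/2}\le1+K\tau$, this proves (2.7). □

The two theorems combine as follows.

**COROLLARY.** *Fix $\alpha$. Suppose $q_n=o(n)$, $a_n\to0$ and $na_n^2/q_n\to\infty$. For arbitrary distributions $P_n$ on $R^{q_n}$,*
$$\sup_{Q\in\mathscr F(P_n,a_n)}\rho_n(C_n^\circ,Q)=V(P_n,1-\alpha)+o(q_n^{1/2}).$$
*Any confidence sets whose coverage is at least $1-\alpha-o(1)$, uniformly on $\mathscr F(P_n,a_n)$, have maximum risk there at least $V(P_n,1-\alpha)-o(q_n^{1/2})$.*

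For fixed $q$ the remainder is $o(1)$. If $P_n$ gives no mass to hyperplanes, then $V(P_n,1-\alpha)\ge q_n^{1/2}/6$ by (3.2) below. In that case the ratio of the maximum risk of $C_n^\circ$ to the minimax risk tends to one.

**2.3. The ball is not LAM at any nonatomic distribution.**

**THEOREM 3.** *For every $q\ge1$, every nonatomic $P\in\mathscr P$ and every $\alpha\in(0,1)$,*
$$V(P,1-\alpha)\le v(P,1-\alpha)<E\|W_P\|+r.$$

The proof narrows the band on half-spaces of probability $O(u)$. This costs at most $e^{-\kappa/u}$ in coverage, for some $\kappa>0$. The main point, supplied by Proposition 4, is that such half-spaces determine the loss with a much larger probability.

**PROOF.** Write $W=W_P$. Constants in this proof may depend on $P$ and $\alpha$. The cdf $F$ of $\|W\|$ is continuous and strictly increasing on $[0,\infty)$ (BM, Proposition 2). It is log-concave because Gaussian measures are. Hence, for some $c>0$,
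$$F(r+t)\ge F(r)^{1-t}F(r+1)^t\ge\beta+ct,\qquad0\le t\le1.\tag{2.11}$$

We also use the small ball bound of Talagrand (1993); see Li and Shao (2001). It says that if the covering numbers of a centered Gaussian process in its canonical metric are $O(x^{-b})$, then its oscillation is at most $x$ with probability at least $\exp\{-O(x^{-b})\}$. By (4.1), there are therefore $b\ge1$ and $c_1$ such that
$$\Pr(\|W\|\le x)\ge\exp(-c_1x^{-b}),\qquad0<x\le1.\tag{2.12}$$

Put $\theta=1/(2b)$, and let $M$ be the integer given by Proposition 4(b). For small $u$ let
$$\mathscr S=\{B\in\mathscr H:\min(P(B),P(B^c))\le(M+1)u\}.$$
By Proposition 1, $E\sup_{\mathscr S}W\le r/4$ for small $u$. Gaussian concentration then gives
$$\Pr\Big(\sup_{\mathscr S}|W|>r/2\Big)\le e^{-\kappa/u},\qquad\kappa=\frac{r^2}{32(M+1)}.$$
By (2.11), the profile $h=r+c^{-1}e^{-\kappa/u}-(r/2)1_{\mathscr S}$ has $\Gamma_P(h)\ge\beta$. Its risk is
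$$R_P(h)=E\|W\|+r+c^{-1}e^{-\kappa/u}-E\Delta,\tag{2.13}$$
where $\Delta=\|W\|-\sup\{W-(r/2)1_{\mathscr S}\}\ge0$.

Take $A$ and $U$ from Proposition 4(b). Let $\nu=P(\cdot\mid A)-P(\cdot\mid U)$ and $s=(\kappa/2)^{1/2}$. Then $\nu(A)=1$, while $\nu\le1-u^\theta$ off $\mathscr S$. On the event $\|W-s\nu\|\le su^\theta/4$ we therefore have, for small $u$,
$$\Delta\ge\min\Big\{r/2,\ W(A)-\sup_{\mathscr H\setminus\mathscr S}W\Big\}\ge su^\theta/2.$$
The density $d\nu/dP$ has mean zero and squared $L_2(P)$ norm $1/P(A)+1/P(U)\le2/u$. By the Cameron–Martin formula, symmetry and Jensen's inequality, this event has probability at least $e^{-s^2/u}\Pr(\|W\|\le su^\theta/4)$. Now (2.12) yields
$$E\Delta\ge\tfrac12su^\theta\exp\{-\kappa/(2u)-c_2u^{-1/2}\},$$
with $c_2$ independent of $u$. For small $u$ this exceeds $c^{-1}e^{-\kappa/u}$, and (2.13) completes the proof. □

**2.4. Extensions.**

*A set without randomization.* Take $\zeta=1$, and choose a single profile in (2.4), with $v$ in place of $V$. The level remains at least $1-\alpha$ for all $P$ and $n>q$. If $|P-Q|_\delta\le\eta\le1$, adding $q^{1/2}\eta^{1/5}$ to a profile and using Proposition 2 gives
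$$v(Q,t)\le v(P,t+K\eta^{1/4})+Kq^{1/2}\eta^{1/5}$$
whenever $t+K\eta^{1/4}<1$. Use this in the last step of the proof of Theorem 2 when $\tilde P\in\mathscr F(P,\tau^5)$, and use $v(\tilde P,\beta_1)\le K_\alpha q^{1/2}$ otherwise. The risk at $P$ is then at most $v(P,\beta+\alpha\tau)+K_\alpha q^{1/2}\tau$.

Log-concavity of $\Gamma_P$ makes $y\mapsto v(P,e^{-y})$ convex, hence continuous on $(0,\infty)$. For fixed $P$ the limiting risk is thus at most $v(P,\beta)$. So the strict improvement at nonatomic $P$ does not depend on randomization.

*A band without test inversion.* The band
$$\{Q\in\mathscr P:k^{1/2}|\hat P-Q|\le H+q^{1/2}\tau\text{ on }\mathscr H\}$$
requires only the Gaussian bootstrap problem (2.4). By (2.10), it obeys (2.7). Proposition 2 with $\eta=\tau^5$ shows that its coverage is at least $1-\alpha-K\tau$ for every $P$. No claim is made that (2.4) can be solved quickly when $q$ is large.

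## 3. Three calculations

**3.1. Balls of random radius.** Theorem 1 of BM asserts that (1.2) is a lower bound for the local minimax risk of all balls with asymptotic level $1-\alpha$. Take $q=1$, $\alpha=1/2$ and $P$ continuous. The Kolmogorov cdf satisfies
$$F(1.1)\ge1-2e^{-2.42}>0.82,\qquad F(0.8)\le1-2e^{-1.28}+2e^{-5.12}<0.46.$$
Hence $r>0.8$.

Center a ball at the empirical measure of the whole sample. Give it radius zero if $x_1>\max(x_2,x_3)$, and radius $1.1n^{-1/2}$ otherwise. Under any distribution the first event has probability at most $1/3$, and three observations change the empirical process by only $O(n^{-1/2})$. The asymptotic coverage is thus at least $(2/3)(0.82)>1/2$.

Ties have vanishing probability, uniformly on shrinking neighborhoods of $P$. So the limiting maximum risk there is at most $E\|W_P\|+0.74$, which is less than (1.2). Mixtures of this kind are the reason that $V$, rather than $v$, appears in Theorem 1.

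**3.2. High confidence levels.** Fix a nonatomic $P$, and write $W=W_P$ and $\mathscr M_u=\{A\in\mathscr H:|P(A)-\frac12|\le u\}$. Then
$$\lim_{\alpha\to0}\{E\|W\|+r-V(P,1-\alpha)\}=E\|W\|-E\sup_{\mathscr M_0}|W|.\tag{3.1}$$
For $q=1$ the limit is $(\pi/2)^{1/2}\log2-(2\pi)^{-1/2}\approx0.47$.

To prove (3.1), note first that $V=v$ for small $\alpha$, by Proposition 3(d). Put $L=\log(1/\alpha)$ and $z=\Phi^{-1}(1-\alpha)/2=(L/2)^{1/2}+o(1)$, where $\Phi$ is the standard normal cdf. A profile with coverage at least $\beta$ is at least $z$ on $\mathscr M_0$. Hence $r\ge z$ and $v(P,\beta)\ge z+E\sup_{\mathscr M_0}|W|$.

Let $r_1$ be the $(1-\alpha/2)$-quantile of $\|W\|$. By (4.1), $\mathscr H$ has a net of radius $L^{-2}$ with $L^{O(1)}$ members. A union bound on the net, with Gaussian concentration for the remaining increments, gives
$$r_1\le\{L/2+O(\log L)\}^{1/2}+O(L^{-1/2}).$$
So both $r$ and $r_1$ equal $z+o(1)$.

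Fix $0<u<1/2$. Let $h=r_1$ on $\mathscr M_u$ and $h=(1-u^2)r_1$ elsewhere. Off $\mathscr M_u$ the variance of $W$ is at most $(1-4u^2)/4$. Since $(1-u^2)^2>1-4u^2$, the band is violated there with probability $o(\alpha)$. Thus $\Gamma_P(h)\ge\beta$ eventually. Dominated convergence gives $R_P(h)-r_1\to E\sup_{\mathscr M_u}|W|$.

By Proposition 4(a), with $B=\varnothing$ or $R^q$, each member of $\mathscr M_u$ is within $2u$ of $\mathscr M_0$. Letting $u\to0$ proves (3.1).

**3.3. High dimension.** If $P$ gives no mass to hyperplanes, then
$$V(P,\beta)\ge E\|W_P\|\ge q^{1/2}/6.\tag{3.2}$$
Indeed, for such $P$ there is an invertible matrix $D$ for which $w(x)=Dx/|Dx|$ satisfies $\int ww^{\mathsf T}dP=I/q$ (Tyler, 1987; Dümbgen and Tyler, 2005). Represent $W_P(A)$ as $\mathcal Z(1_A-P(A))$, with $\mathcal Z$ isonormal on $L_2(P)$. Then $g=q^{1/2}\mathcal Z(w)$ is standard normal in $R^q$, and
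$$E[W_P(A)\mid g]=q^{1/2}\int(1_A-\tfrac12)\langle g,w\rangle\,dP-(P(A)-\tfrac12)\Big\langle g,q^{1/2}\int w\,dP\Big\rangle.$$
Take $A=\{x:\langle g,Dx\rangle\ge0\}$, and note that $|q^{1/2}\int w\,dP|\le1$. This gives $E\|W_P\|\ge(q^{1/2}-1)(2\pi)^{-1/2}$. A half-space of probability $1/2$ gives $E\|W_P\|\ge(2\pi)^{-1/2}$. Together these imply (3.2).

Now let $q\to\infty$ along such distributions, with $\alpha$ fixed, and put $\mu=E\|W_P\|$. Since $\operatorname{Var}\|W_P\|\le1/4$, the quantity (1.2) is $2\mu+O(1)$. Mixing the constant profiles $0$ and $\mu+\mu^{1/2}$ gives $V(P,\beta)\le(2-\alpha+o(1))\mu$. The gap between (1.2) and $V$ is therefore of order $q^{1/2}$. Unlike the gains in Theorem 3 and (3.1), this one uses randomization.

## 4. Empirical process results

**4.1. Comparison of suprema.** The class $\mathscr H$ has Vapnik–Červonenkis dimension $q+1$. By Haussler (1995), for every probability $\mu$ its covering numbers in the distance $\mu(A\triangle B)$ satisfy
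$$\mathcal N(u)\le(e/u)^{Kq},\qquad0<u\le1.\tag{4.1}$$
Bounds of the same form follow for intersections, symmetric differences and differences of indicators of two half-spaces.

A *$Q$-process of size $N$* is a process $S$ of one of three types:

(i) $S=N^{-1/2}\sum_{i\le N}(\delta_{z_i}-Q)$, with the $z_i$ i.i.d. from $Q$.

(ii) $S=N^{-1/2}\sum_{i\le N}(\xi_i-1)(\delta_{z_i}-Q)$, where the $z_i$ are fixed, $Q$ is their empirical measure, and the $\xi_i$ are independent standard exponentials.

(iii) $S=W_Q$, with $N=\infty$.

Each has the covariance of $W_Q$ and satisfies $S(A^c)=-S(A)$.

**PROPOSITION 1.** *Every $Q$-process has $E\|S\|^2\le Kq$. Those of types (i) and (ii) have $E|S|_\delta^2\le Kq$. If $0<\eta\le1$ and $\eta\ge(q/N)^{1/2}$, then*
$$E\sup_{Q(A\triangle B)\le3\eta}|S(A)-S(B)|\le K\{q\eta\log(e/\eta)\}^{1/2}.\tag{4.2}$$

**PROOF.** We use symmetrization and Dudley's entropy bound for sub-Gaussian processes (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3). Type (iii) is immediate from that bound and (4.1).

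For the other types write $S=N^{-1/2}\sum a_i(\delta_{z_i}-Q)$, where $Ea_i^2=1$ and $Ea_i^4\le9$. Insert independent random signs $\epsilon_i$. The terms involving $Q$ contribute at most $K$ to the second moments and $K\eta$ to (4.2).

Put $\omega^2=N^{-1}\sum a_i^2$, and let $\mu$ be the probability proportional to $\sum a_i^2\delta_{z_i}$. Given the $a_i$ and $z_i$, the process $N^{-1/2}\sum\epsilon_ia_i1_D(z_i)$ is sub-Gaussian for the distance $\omega\mu(D\triangle D')^{1/2}$. By (4.1), its supremum over intersections of two half-spaces has second moment at most $Kq\omega^2$. This proves the first assertions.

The same argument, with multipliers $a_i^2$, shows that
$$s^2=\sup_{Q(A\triangle B)\le3\eta}N^{-1}\sum a_i^21_{A\triangle B}(z_i)$$
has $Es^2\le3\eta+K(q/N)^{1/2}\le K\eta$. The conditional entropy bound for the differences $1_A-1_B$ in (4.2) is $K\{qs^2\log(e\omega^2/s^2)\}^{1/2}$. The function $(x,y)\mapsto x\log(ey/x)$ is concave, and $E\omega^2=1$. Jensen's inequality gives (4.2). □

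**PROPOSITION 2.** *Let $S$ be a $Q$-process of size $N$. Suppose $0<\eta\le1$ and $\eta\ge\max\{|Q-P|_\delta,(q/N)^{1/2}\}$, and put $\varepsilon=q^{1/2}\eta^{1/5}$. Let $b$ be a bounded function on $\mathscr H$ for which $X=\sup(S+b)$ is measurable, and let $Y=\sup(W_P+b)$. Then $|EX-EY|\le K\varepsilon$, and for every $t$,*
$$\Pr(X\le t)\le\Pr(Y\le t+\varepsilon)+K\eta^{1/4}.$$
*The same holds with $X$ and $Y$ interchanged.*

No continuity of $b$ is required. Measurability is automatic for types (ii) and (iii). For type (i) we use only functions $b$ of a finite trace, and then $X$ is universally measurable.

**PROOF.** Put $L=Kq\log(e/\eta)$. Partition $\mathscr H$ into at most $e^L$ cells so that each $A$ in cell $j$ has $P(A\triangle A_j)\le\eta$, for a fixed $A_j\in\mathscr H$. Then $Q(A\triangle A_j)\le3\eta$. Let $b_j$ be the supremum of $b$ on cell $j$. Put $X_0=\max_j\{S(A_j)+b_j\}$, and define $Y_0$ likewise. By (4.2),
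$$E|X-X_0|+E|Y-Y_0|\le K(\eta L)^{1/2}\le K\varepsilon\eta^{1/4}.\tag{4.3}$$

Regard $S$ and $W=W_P$ as independent vectors indexed by $j$. With $\kappa=4L/\varepsilon$, let
$$\Psi(x)=\kappa^{-1}\log\sum_j\exp\{\kappa(x_j+b_j)\}.$$
Then $0\le\Psi(x)-\max_j(x_j+b_j)\le\varepsilon/4$. Let $f=\varphi\circ\Psi$, where $|\varphi^{(l)}|\le K\varepsilon^{-l}$ for $l=1,2,3$. Differentiation shows that the sums of the absolute second and third partial derivatives of $f$ are bounded by $D_2=KL/\varepsilon^2$ and $D_3=KL^2/\varepsilon^3$.

For types (i) and (ii), $S=\sum S_i$ with independent centered $S_i$ and $E\|S_i\|^3\le KN^{-3/2}$. Put $Z_s=s^{1/2}S+(1-s)^{1/2}W$. Then
$$2\frac d{ds}Ef(Z_s)=s^{-1/2}\sum_iE\langle\nabla f(Z_s),S_i\rangle-(1-s)^{-1/2}E\langle\nabla f(Z_s),W\rangle.$$
Gaussian integration by parts turns the subtracted term into $E\langle\nabla^2f(Z_s),\operatorname{Cov}W\rangle$.

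In the $i$th term of the sum, expand about $Z_s-s^{1/2}S_i$, which is independent of $S_i$, and then move the Hessian back to $Z_s$. The first term becomes $E\langle\nabla^2f(Z_s),\operatorname{Cov}S\rangle$, with error at most $KD_3N^{-1/2}$. For type (iii), integration by parts gives this with no error.

The two covariances differ entrywise by at most $3\eta$. Hence
$$|Ef(S)-Ef(W)|\le K(\eta D_2+N^{-1/2}D_3)\le K\eta^{2/5}\log^2(e/\eta)\le K\eta^{1/4}.$$
For the assertion about means, take $\varphi(y)=y/\varepsilon$ and use (4.3). For the probabilities, take $0\le\varphi\le1$ equal to one below $t+\varepsilon/2$ and to zero above $t+3\varepsilon/4$. By (4.3), each of $|X-X_0|$ and $|Y-Y_0|$ exceeds $\varepsilon/4$ with probability at most $K\eta^{1/4}$. Both inequalities follow. □

**4.2. The Gaussian band problem.**

**PROPOSITION 3.** *Let $P,Q\in\mathscr P$ and $\beta=1-\alpha$.*

*(a) $V(P,\cdot)$ is convex and nondecreasing, and $V(P,1-\alpha/2)\le v(P,1-\alpha/2)\le K_\alpha q^{1/2}$.*

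*(b) There is $\lambda\in[0,K_\alpha q^{1/2}]$ such that every bounded $g$ with $g(A)+g(A^c)\ge0$ on $\mathscr H$ satisfies*
$$E\sup(g-W_P)\ge V(P,\beta)+\lambda\{\Pr(W_P\le g)-\beta\}.$$

*(c) $|V(P,\beta)-V(Q,\beta)|\le K_\alpha q^{1/2}|P-Q|_\delta^{1/5}$.*

*(d) If $P$ is not a point mass, then $V(P,t)=v(P,t)$ for all $t$ sufficiently close to 1.*

**PROOF.** (a) Monotonicity is clear, and mixing random profiles gives convexity. For the bound, use the constant profile $2E\|W_P\|/\alpha$, Markov's inequality and Proposition 1.

(b) Let $\lambda$ be the right derivative of $V(P,\cdot)$ at $\beta$. It is bounded as stated, by (a). The supporting line gives, for every profile $h$,
$$R_P(h)\ge V(P,\beta)+\lambda\{\Gamma_P(h)-\beta\}.\tag{4.4}$$
When $\Gamma_P(h)=1$ this follows by a limit.

Put $g^c(A)=g(A^c)$. By symmetry of $W_P$, replacing $g$ with $g^c$ changes neither $E\sup(g-W_P)$ nor $\Pr(W_P\le g)$. The first quantity is convex in $g$ and the second is log-concave. So the profile $h=(g+g^c)/2$ has $R_P(h)\le E\sup(g-W_P)$ and $\Gamma_P(h)\ge\Pr(W_P\le g)$. Apply (4.4).

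(c) Let $\eta=|P-Q|_\delta>0$ and $\varepsilon=q^{1/2}\eta^{1/5}$. Proposition 2 gives
$$R_P(h+\varepsilon)\le R_Q(h)+K\varepsilon,\qquad\Gamma_P(h+\varepsilon)\ge\Gamma_Q(h)-K\eta^{1/4}.$$
Insert these in (4.4) and average over any $H$ with $E\Gamma_Q(H)\ge\beta$. This yields $V(Q,\beta)\ge V(P,\beta)-K_\alpha\varepsilon$. Now interchange $P$ and $Q$.

(d) By the inequality of Ehrhard (1983), $\Phi^{-1}(\Gamma_P(h))$ is concave in $h$. Hence $z\mapsto v(P,\Phi(z))$ is convex and nondecreasing. Since $\Phi^{-1}$ is convex on $[\frac12,1)$, so is $v(P,\cdot)$. It is also unbounded there, because some $W_P(A)$ is nondegenerate.

For $t$ near 1, a supporting line at $t$ therefore has slope at least $4v(P,\frac34)$, and so is nonpositive on $[0,\frac12]$. This line lies below $v(P,\cdot)$ on all of $[0,1)$. By averaging, it lies below $V(P,\cdot)$ as well. □

**4.3. Isolating a small half-space.** Part (b) below provides a signed measure, with controlled $L_2(P)$ norm, that is nearly maximized only by small half-spaces.

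**PROPOSITION 4.** *Let $P\in\mathscr P$ be nonatomic.*

*(a) Given $A,B\in\mathscr H$ and $\varepsilon>0$, there is a path $(B_t)_{0\le t\le1}$ in $\mathscr H$, continuous for $P(\cdot\triangle\cdot)$, such that $P(A\triangle B_0)<\varepsilon$, $P(B\triangle B_1)<\varepsilon$ and $B_0\cap B_1\subset B_t\subset B_0\cup B_1$.*

*(b) Given $0<\theta<1$, there is an integer $M$ with the following property. For every sufficiently small $u>0$ there exist $A\in\mathscr H$ and a Borel set $U\subset A^c$, with $u\le P(A)\le Mu$ and $P(U)\ge u$, such that*
$$P(B\mid A)-P(B\mid U)\le1-u^\theta\quad\text{for all }B\in\mathscr H\text{ with }P(B)>(M+1)u.\tag{4.5}$$

**PROOF.** (a) The affine functions $f_0$ with $P(A\triangle\{f_0\le0\})<\varepsilon$ contain a nonempty open set. To see this, translate the boundary of $A$ slightly to a null hyperplane and use dominated convergence. For $\varnothing$ and $R^q$, start from a nonzero constant. The same holds for affine functions $f_1$ approximating $B$.

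For $x\ne y$, the determinant $f_0(x)f_1(y)-f_0(y)f_1(x)$ is a nonzero polynomial in the coefficients of $f_0,f_1$. The diagonal is $P\times P$-null. By Fubini's theorem we can choose $f_0,f_1$ in the two open sets so that the determinant is nonzero $P\times P$-almost everywhere. Then no function $f_t=(1-t)f_0+tf_1$ vanishes on a set of positive probability. The sets $B_t=\{f_t\le0\}$ have the required properties.

(b) Choose $M$ so that $\theta(M-1)/2$ exceeds the exponent $Kq$ in (4.1). Put $c=u^\theta$ and $J=\lfloor u^{-\theta/2}\rfloor$. Suppose the assertion fails for some small $u$. We shall construct $J^{M-1}$ half-spaces at mutual distances greater than $u/2$. For small $u$, this contradicts (4.1).

For any pair $(A,U)$ satisfying the stated size conditions, failure of (4.5) provides $B\in\mathscr H$ with
$$P(B\setminus A)>u,\qquad P(A\setminus B)<cP(A),\qquad P(B\cap U)<cP(U).$$
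Follow the path in (a), with $\varepsilon$ small enough, until $P(B_t\setminus A)=u$. The last two strict inequalities persist along the path, since $U\subset A^c$. We obtain $A'\in\mathscr H$ with
$$P(A'\setminus A)=u,\qquad P(A\setminus A')<cP(A),\qquad P(A'\cap U)<cP(U).\tag{4.6}$$

Build a $J$-ary tree of half-spaces of depth $M-1$, level by level and one node at a time. The root is a half-space of probability $u$, which exists by (a). If $A'$ is a child of $A$, call $A'\setminus A$ the *new part* of $A'$.

To produce a child of $A$, collect the new parts of all existing children of $A$ and of all existing children of its ancestors. Their union has probability at most $MJu$. Remove $A$ from this union, and enlarge what remains to a set $U\subset A^c$ with $P(U)=MJu$. This is possible for small $u$, because $P$ is nonatomic. Now apply (4.6).

Provided $cM\le1$, a node at depth $j$ has probability between $u$ and $(j+1)u$, so the construction can continue. At every step, both $P(A\setminus A')$ and $P(A'\cap U)$ are at most $\iota=cMJu$, and $\iota=o(u)$.

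Consider distinct leaves $L_1,L_2$ with last common ancestor $A$. Label them so that the child of $A$ leading to $L_1$ was made first. Let $D$ be the new part of that child, so that $P(D)=u$.

Each later step toward $L_1$ loses mass at most $\iota$, whence $P(D\setminus L_1)\le M\iota$. On the other branch, $D\cap A=\varnothing$. At each step from $A$ toward $L_2$, the part of $D$ outside the current node lies in the set $U$ used for that step. Hence $P(D\cap L_2)\le M\iota$. Therefore
$$P(L_1\triangle L_2)\ge u-2M\iota>u/2,$$
which is the required contradiction. □
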